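# Gradient-enhanced neural network interpolation with one neuron per sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a two-layer ReLU network must be for its gradient-enhanced risk to vanish, whatever values and gradients are prescribed at $n$ nodes in $\mathbb R^d$. Counting parameters gives the lower bound $n$, while the standard construction takes about $2n$ neurons. We show that this factor two, which is necessary for collinear nodes, can usually be removed. The minimal width is exactly $n+3$ for $n\ge7$ affinely independent nodes. For $n\ge d$ nodes in general position it is $n+\Theta(n/d)$ in the worst case. For uniform random nodes in the cube it is $n+O(n/\ln n)$ in every dimension $d\ge2$. In fixed dimension $d\ge2$, random nodes attain the parameter count asymptotically for any proportion of gradient data. In particular, $(1+o(1))n/(d+1)$ neurons fit arbitrary function values.

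## 1 Introduction

In many simulations an adjoint solver returns the gradient of a quantity of interest at little extra cost, and it is natural to train a neural network on both values and gradients [5]. Feng and Zeng [7] study this gradient-enhanced approach for two-layer ReLU networks and regard it as an extension of Hermite interpolation. They bound the minimal training risk for targets in the Barron space. Their bound is positive at every width, so it leaves open the first question one asks of a Hermite scheme: how many neurons make the interpolation problem solvable for all data?

A sample with its gradient imposes $d+1$ conditions, and a ReLU neuron has $d+1$ effective parameters. Thus $n$ neurons are necessary. It is easy to succeed with $2n$, because two nearly cancelling neurons can add any affine function on a half-space. A single neuron cannot do this, since the affine function that it adds also dictates where it is active. We determine when the second neuron can be saved. Write $H(X)$ for the minimal width on a set $X$ of $n$ nodes.

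- For $n\ge4$ we always have $n+2\le H(X)\le 2n-2$, and collinear nodes attain the upper bound. For $n\ge7$ affinely independent nodes, $H(X)=n+3$.
- For nodes in general position, $H(X)\le n+6\lceil n/d\rceil$. The second term has the right order: $H(X)\ge n+\frac{n-1}{2(d+1)}$ on a nonempty open set of nodes.
- For uniform random nodes in fixed dimension $d\ge2$, with gradients given at $n_1=\lfloor\rho n\rfloor$ of them, the minimal width is $n_1+\frac{n-n_1}{d+1}+O(n/\ln n)$ with high probability.

Czarnecki et al. [5] proved that ReLU networks can fit finitely many values and gradients. Cocola and Hand [4] study gradient flow for this problem at widths that are a high power of $n$. The closest results on small widths concern function values alone. Baum [2] fitted binary labels with about $n/d$ threshold units, using thin slabs through $d$ points. Bubeck, Eldan, Lee and Mikulincer [3] combined such slabs with cancelling pairs to fit real labels with $4\lceil n/d\rceil$ ReLU neurons. For smooth activations, about $2n/d$ neurons suffice [8, 14]. Those proofs perturb a network that is made of cancelling pairs and has a Jacobian of full rank.

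We use both the slabs and the perturbation argument. The new ingredient is a network that vanishes near all nodes although its neurons do not cancel in pairs. The bounds for real labels in [3, 8, 14] exceed the parameter count by a factor of about two or more. To our knowledge, Theorem 4.3 is therefore new even when no gradients are given.

Section 2 reduces interpolation to the construction of such null networks. Section 3 treats deterministic nodes. Section 4 treats the random samples used in uncertainty quantification, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem setup

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ consist of distinct nodes. Values $y_i$ are given for all $i$, and gradients $y_i'$ are given for $i$ in a set $I$ of size $n_1$. We use the networks
$$f(x)=\sum_{j=1}^m a_j\,\sigma(\lambda_j(x)),\qquad \lambda_j(x)=w_j^Tx+b_j,\qquad \sigma(t)=\max\{t,0\}.$$
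Unlike [7] we include biases, since otherwise Euler's identity forces $y_i=x_i^Ty_i'$. The model without biases is discussed in Section 4.2. We omit the truncation to $[0,1]$ used in [7], which has no effect on interpolation when $0<y_i<1$. For $\beta>0$ and $f$ differentiable at the nodes, the gradient-enhanced risk is
$$J_{n,\beta}(f)=\frac1{2n}\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\frac\beta n\sum_{i\in I}\|\nabla f(x_i)-y_i'\|_2^2 .$$

**Definition 2.1 (Hermite width).** $H(X,I)$ is the least $m$ such that, for all data, some network of width at most $m$ is differentiable at the nodes and has $J_{n,\beta}=0$. We write $H(X)$ when $I=\{1,\dots,n\}$.

Call a network *regular* if $a_j\ne0$ and $\lambda_j(x_i)\ne0$ for all $i,j$. Its *activation matrix* is $A_{ij}=\mathbf 1\{\lambda_j(x_i)>0\}$. Near $x_i$ it equals the affine function $\sum_jA_{ij}a_j\lambda_j$, which we call its *piece* at $x_i$.

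**Lemma 2.2.** *A network that is differentiable at the nodes agrees near them with a regular network of no greater width.*

*Proof.* Delete the neurons with $a_j=0$ or $\lambda_j\equiv0$. For a hyperplane $P=\{\lambda_P=0\}$, the neurons whose $\lambda_j$ has zero set $P$ add up to $\alpha_P|\lambda_P|+\alpha_P'\lambda_P$. For small $z$,
$$f(x_i+z)+f(x_i-z)-2f(x_i)=2\sum_{P\ni x_i}\alpha_P|\lambda_P(x_i+z)|.$$
The right side is positively homogeneous in $z$ and the left side is $o(\|z\|)$, so both vanish. The functions $|\lambda_P|$ are linearly independent. Hence $\alpha_P=0$ whenever $P$ contains a node. If such a $P$ carries any neurons, it carries at least two. Replace them by $\sigma(T+\alpha_P'\lambda_P)-\sigma(T)$ with $T$ large. ∎

For a fixed matrix $A$, the attainable data lie in a linear space of dimension at most $m(d+1)$. There are finitely many such matrices, and the data space has dimension $n+dn_1$. This gives the parameter count
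$$H(X,I)\ \ge\ n_1+\frac{n-n_1}{d+1}.\tag{2.1}$$

### 2.2 Null networks

Let $h$ and $\ell$ be affine, with $h\ne0$ at every node. For large $T$, the *switch*
$$\sigma(Th+\ell)-\sigma(Th)$$
has piece $\ell$ at the nodes where $h>0$ and piece $0$ at the others. Both of its activation columns equal $\mathbf 1_{\{h>0\}}$. This is the cancelling pair of [3].

**Definition 2.3 (Certificate).** A regular network is *null* if its piece at every node is zero. A null network is a *certificate* for $(X,I)$ if $X$ can be partitioned into groups $G$ such that:

1. each group is a single node, or an affinely independent set of nodes without gradient data;
2. each indicator $\mathbf 1_G$ lies in the column space of $A$.

Let $W(X,I)$ be the least width of a certificate.

In particular, a null network with $\operatorname{rank}A=n$ is a certificate.

**Lemma 2.4.** $H(X,I)\le W(X,I)$.

*Proof.* For each group choose an affine function $\ell_G$ that matches the data on $G$ and depends linearly on them. Write $\mathbf 1_G=Ac^G$ and put $\mu_j=\sum_Gc_j^G\ell_G$. For large $T$, the network
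$$\sum_j a_j\,\sigma(T\lambda_j+\mu_j/a_j)$$
still has activation matrix $A$. Its piece at $x_i\in G$ is $T\sum_jA_{ij}a_j\lambda_j+\sum_jA_{ij}\mu_j=\ell_G$. ∎

**Lemma 2.5.** *Adding one node, with or without gradient data, increases $W$ by at least $0$ and at most $4$.*

*Proof.* A certificate remains one when a node is deleted. Conversely, take a certificate for the old nodes and let $x$ be the new node. A small generic translation of the network keeps it null on the old nodes, preserves their activations, and makes it regular at $x$. Let $\ell$ be its piece at $x$.

Choose an affine $h$ that vanishes at $x$ and at no other node. For small $\epsilon>0$, add the switches for $(h+\epsilon,-\ell)$ and $(h-\epsilon,\ell)$. The result is null on all nodes, and the difference of the new columns is $\mathbf 1_{\{x\}}$. The column space therefore also contains the old group indicators. ∎

## 3 Width estimates for gradient-enhanced interpolation

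In this section gradients are given at all nodes. For the lower bounds we fix $y^*\in(0,1)^n$ with entries linearly independent over $\mathbb Q$. An integer matrix whose column space contains $y^*$ has rank $n$, since otherwise a nonzero rational vector would be orthogonal to $y^*$. The *flat data* are $y_i=y_i^*$ and $y_i'=0$.

We start with arbitrary nodes.

**Theorem 3.1.** *If $n\ge4$, then $n+2\le H(X)\le2n-2$. If moreover the nodes are collinear, then $H(X)=2n-2$.*

*Proof.* Choose a linear form $t$ that is injective on $X$, and numbers $c_1<\dots<c_{n-1}$ separating its values. Put $\lambda_i=t-c_i$. There are nonzero $\alpha_1,\alpha_2,\alpha_3$ with $\sum_{i\le3}\alpha_i\lambda_i\equiv0$. The network
$$\sum_{i\le3}\alpha_i\big(\sigma(\lambda_i)-\sigma(-\lambda_i)\big)+\sum_{i=4}^{n-1}\big(\sigma(\lambda_i)-\sigma(\lambda_i)\big)$$
vanishes identically. Its columns include every $\mathbf 1_{\{t>c_i\}}$ and also $\mathbf 1_{\{t<c_1\}}$, so they span $\mathbb R^n$. Lemma 2.4 gives the upper bound.

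Now let a regular network fit the flat data. Let $\Lambda$ be the $m\times(d+1)$ matrix with rows $a_j(w_j^T,b_j)$. Then
$$A\Lambda=(0,\ y^*),\qquad\text{and so}\qquad\operatorname{rank}A=n.\tag{3.1}$$
A continuous piecewise linear function of one variable with $n$ plateaus of distinct heights has at least $2n-2$ breakpoints. For collinear nodes, restricting $f$ to their line gives $m\ge2n-2$.

For arbitrary nodes, suppose $m\le n+1$. Then $\dim\ker A\le1$, so by (3.1) all $w_j$ are multiples of one vector. Thus $f$ is a function of one variable, and $m\ge2n-2>n+1$, a contradiction. ∎

### 3.1 A null network with one neuron per cell

Our construction uses the staircase
$$g(t)=\sum_{j\ge0}(-1)^j\sigma(t-j).$$
It satisfies $g(2p+t)=p+\sigma(t)$ for integers $p\ge0$ and $|t|\le1$. As a result, $g$ is additive on many open sets.

Let $E_i=(-\frac12,0)$ for even $i$ and $E_i=(0,\frac12)$ for odd $i$. For $k=2i+\nu$ with $i\ge0$ and $\nu\in\{0,1\}$, define the square
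$$Q_k=\big(2\lfloor i/2\rfloor+E_i\big)\times\big(2\nu+E_i\big)$$
in the $(u,v)$-plane. For $r\ge1$ put
$$G_r(u,v)=\sum_{j=0}^{\lfloor r/2\rfloor-1}(-1)^j\sigma(u-j)-\sum_{j=0}^{\lceil r/2\rceil}(-1)^j\sigma(u+v-j),$$
$$F_r(u,v)=G_r(u,v)+\sigma(v)-\sigma(v-1)+\sigma(v-2).$$
These networks have $r+1$ and $r+4$ neurons, respectively.

**Lemma 3.2.** *No preactivation of $F_r$ vanishes anywhere on $Q_0,\dots,Q_r$, and on these squares $F_r=0$ and $G_r=-g(v)$. All neurons are inactive on $Q_0$. The activation matrix of $G_r$ on $Q_1,\dots,Q_r$ has rank $r$.*

*Proof.* On $Q_{2i+\nu}$ we have $i-1<u<i$ and $i+2\nu-1<u+v<i+2\nu$. Also $v<\frac52$ and $v\notin\mathbb Z$. Hence no preactivation vanishes, and all are negative on $Q_0$. On $Q_k$ with $k\le r$, the terms omitted from the three staircases are inactive, so $G_r=g(u)-g(u+v)$ and $F_r=G_r+g(v)$.

Write $u=2p+u'$ and $v=2\nu+v'$, where $p=\lfloor i/2\rfloor$ and $u',v'\in E_i$. Since $u'$ and $v'$ have the same sign,
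$$F_r=\sigma(u')+\sigma(v')-\sigma(u'+v')=0 .$$
Finally, in the sequence $Q_1,Q_2,\dots$, the neuron $\sigma(u-i+1)$ is first active on $Q_{2i}$ for $i\ge1$. The neuron $\sigma(u+v-i-1)$ is first active on $Q_{2i+1}$ for $i\ge0$. These columns give a triangular $r\times r$ submatrix with unit diagonal. ∎

This lemma leads to the exact width in high dimension.

**Theorem 3.3.** *If $n\ge7$ and the nodes are affinely independent, then $H(X)=n+3$.*

*Proof.* *Upper bound.* Choose an affine map $x\mapsto(u,v)$ that sends $x_i$ into $Q_{i-1}$ for each $i$. Then $F_{n-1}$ is null and has $n+3$ neurons. Its column space is $\{z\in\mathbb R^n:z_1=0\}$.

In the four terms $\sigma(u)$, $-\sigma(u-1)$, $-\sigma(v-1)$ and $\sigma(v-2)$, replace $\sigma(\lambda)$ by $\sigma(-\lambda)=\sigma(\lambda)-\lambda$. The function is unchanged, because $u-(u-1)-(v-1)+(v-2)=0$. Each of the four columns is replaced by $\mathbf 1$ minus itself.

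Let $U_j,V_j,S_j$ be the original columns of $\sigma(u-j)$, $\sigma(v-j)$ and $\sigma(u+v-j)$. They satisfy
$$\sum_{j\text{ odd}}U_j+V_1-\sum_{j\text{ odd}}S_j=0,$$
since on each square the left side is $p+\nu-(p+\nu)$. Substituting $U_1=\mathbf 1-(\mathbf 1-U_1)$ and $V_1=\mathbf 1-(\mathbf 1-V_1)$ shows that $2\cdot\mathbf 1$ lies in the new column space. That space then contains all the old columns as well, so it is $\mathbb R^n$. Lemma 2.4 applies.

*Lower bound.* Let $\ell$ be affine with $\ell(x_1)=1$ and $\ell(x_i)=0$ for $i\ge2$. At $x_i$, prescribe the value and gradient of $y_i^*\ell$. Suppose that a regular network of width $m\le n+2$ fits these data. Then
$$\sum_jA_{ij}a_j\lambda_j=y_i^*\ell\qquad\text{for all }i.$$
Evaluation at $x_1$ gives $\operatorname{rank}A=n$. Hence the space
$$K=\Big\{z\in\mathbb R^m:\ \sum_jA_{ij}a_jz_j=0\text{ for all }i\Big\}$$
has dimension at most $2$. Evaluation at $x_k$ for $k\ge2$ shows that $z^k=(\lambda_j(x_k))_j\in K$. These $n-1$ vectors have no zero entry and have distinct sign patterns. So $K$ is a plane, and each equation $z_j=0$ defines a line in it.

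On $K$ put $\phi(z)=\sum_ja_j\sigma(z_j)$ and $\psi(z)=\phi(z)-\phi(-z)=\sum_ja_jz_j$. Then $\phi=0$ near each $z^k$, and $\phi=\psi$ near each $-z^k$. The lines $z_j=0$ form $2m$ rays, counted with multiplicity, which cut $K$ into sectors. Mark the sectors that contain some $\pm z^k$.

If two consecutive marked sectors are separated by just one ray, the linear part of $\phi$ changes there by some $\pm a_jz_j\not\equiv0$. This change must equal $\pm\psi$. It can therefore occur only if $\psi\not\equiv0$, and then at most twice. There are two cases.

- If no two of the rows $2,\dots,n$ of $A$ add up to the all-ones row, there are $2(n-1)$ marked sectors. Thus $2m\ge4(n-1)-2$.
- Otherwise $\psi\equiv0$. By linear independence there is exactly one such pair of rows, so there are $2(n-2)$ marked sectors. Thus $2m\ge4(n-2)$.

In both cases $m\ge2n-4>n+2$, a contradiction. ∎

The upper bound only needs an affine map sending $x_i$ into $Q_{i-1}$. So in every dimension $d\ge2$ there is a nonempty open set of nodes with $H(X)\le n+3$, however large $n$ is.

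### 3.2 Nodes in general position

We say that $X$ is in *general position* if any $d+1$ or fewer of its nodes are affinely independent.

**Theorem 3.4.** *If $X$ is in general position, then $H(X)\le n+6\lceil n/d\rceil$.*

*Proof.* Partition $X$ into $\lceil n/d\rceil$ sets of size at most $d$. Let $B$ be one of them, of size $r$. Its affine hull contains no other node, so some affine $h$ vanishes on $B$ and nowhere on $X\setminus B$. Choose an affine map $(u_0,v_0)$ sending the nodes of $B$ into $Q_1,\dots,Q_r$, one in each.

Consider $F_r(u_0+Th,\,v_0+Th)$ for large $T$. Its pieces on $B$ are zero. At the nodes with $h<0$ all neurons are inactive. At the nodes with $h>0$ all neurons are active, so the pieces there equal a single affine function $\ell$. Add the switch for $(h-\epsilon,-\ell)$ with small $\epsilon>0$. We obtain a network of width $r+6$ that is null on all of $X$.

The switch column is $\mathbf 1_{\{h>0\}}$. Subtracting it from the other columns makes them vanish off $B$ and leaves them unchanged on $B$. By Lemma 3.2 they then span all vectors supported on $B$. The sum of these networks over the partition is null and has rank $n$, so Lemma 2.4 gives the result. ∎

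We next show that a term of order $n/d$ cannot be avoided. The use of very close pairs of nodes goes back to Sontag [12]; see also [11]. We apply it to the few parameters that remain free once the gradient conditions are imposed.

We need three facts about semialgebraic sets [6, Chapter 4]. Taking closures does not increase dimension. Neither does taking images under semialgebraic maps. A set that maps into a set of dimension $s$, with fibers of dimension at most $s'$, has dimension at most $s+s'$.

**Theorem 3.5.** *For all $n\ge2$ and $d\ge1$, there is a nonempty open set of node configurations in $[-1,1]^d$ on which*
$$H(X)\ \ge\ n+\frac{\lfloor n/2\rfloor}{d+1}.$$
*In particular, the bound holds for some $X$ in general position.*

*Proof.* Put $p=\lfloor n/2\rfloor$. Consider a matrix $A\in\{0,1\}^{n\times m}$ of rank $n$ with $(m-n)(d+1)<p$. There are finitely many of these. The solutions $\Lambda$ of $A\Lambda=(0,y^*)$ form an affine space of dimension $(m-n)(d+1)$, and this space does not depend on the nodes.

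Take the solutions with no zero row, normalize each row to unit length, and let $Z_A$ be the closure of the resulting set. It is compact and semialgebraic, of dimension less than $p$. Regard rows as affine functions. Let $B_A\subset(\mathbb R^d)^p$ consist of the tuples $(c_1,\dots,c_p)$ for which some element of $Z_A$ has, for every $i$, a row vanishing at $c_i$.

The set $B_A$ is closed because $Z_A$ is compact. The zero set of a unit row is a hyperplane or is empty, so
$$\dim B_A\le\dim Z_A+p(d-1)<pd .$$
Hence there are open balls $O_1,\dots,O_p$ in the cube whose product avoids every $B_A$.

Take any distinct nodes with $x_{2i-1},x_{2i}\in O_i$ for $i\le p$. Suppose that a regular network with $(m-n)(d+1)<p$ fits the flat data. By (3.1), its matrix $A$ is one of those above, and its normalized $\Lambda$ lies in $Z_A$. Rows $2i-1$ and $2i$ of $A$ differ, so some $\lambda_j$ vanishes at a point $c_i$ of the segment $[x_{2i-1},x_{2i}]\subset O_i$. Then $(c_1,\dots,c_p)\in B_A$, a contradiction. ∎

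## 4 Applications to uncertainty quantification

The surrogate models in [7] are trained on uniform random samples from $[-1,1]^d$, with gradients at 0%, 20% or 100% of the nodes. By Theorem 3.5, general position alone does not give $H(X)\sim n$ in fixed dimension. We now show that random sampling does, and that it attains (2.1) asymptotically for every percentage.

### 4.1 Random samples with partial gradient information

The idea is that a thin band with about $c\ln n$ nodes has probability $n^{-O(c)}$ of showing the pattern of Lemma 3.2. Each node lies in polynomially many bands, so nearly all nodes can be packed into such patterns.

Let the nodes be independent and uniform on $[-1,1]^d$, with $d\ge2$. Let $(\xi,\eta)\in[0,1]^2$ be the first two coordinates, rescaled. Fix an integer $q\ge1$ and a number $\rho_0>0$. Let $Y$ consist of $N\ge\rho_0n$ nodes whose indices are fixed in advance. In the next two lemmas $n$ is large, and constants depend only on $q$ and $\rho_0$.

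For a positive multiple $r$ of $4$, reals $\alpha,\omega$, and a type $\tau\in\{0,1\}$, put
$$u=n(\eta-\alpha\xi)-\omega,\qquad v=4\xi-\tfrac12-\tau.\tag{4.1}$$
We call $\{0\le\xi\le1,\ -4\le u<2r-4\}$ a *band* of order $r$ if it lies in the unit square. Its *cells* are the sets $\{(u,v)\in Q_k\}$ for $1\le k\le r$. The band has area $2r/n$, and each cell has area $1/(16n)$.

Divide the square into eight vertical *strips* of equal width. A band of type $0$ has $r/4$ cells in each of the strips $1,2,5,6$. A band of type $1$ has $r/4$ cells in each of the strips $3,4,7,8$.

The nodes in a band form a *block* of order $r$ if each cell contains exactly $q$ nodes, all from $Y$, and the band contains no other node of $X$. A block has $R=qr$ nodes.

**Lemma 4.1.** *There are constants $\kappa,C>0$ such that the following holds whenever $R\le\ln n$. Using auxiliary randomness, one can choose a family $\mathcal H_r$ of blocks of order $r$, any two of which share at most one node. For a deterministic $D_r\ge n^{1/8}e^{-\kappa R}$, the number $\deg x$ of blocks of $\mathcal H_r$ containing $x$ satisfies*
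$$\mathbb E(\deg x-D_r)^2\le CD_r\qquad\text{for each }x\in Y.$$

*Proof.* Use the slopes $\alpha_l=ln^{-1/4}$ for $1\le l\le L=\lfloor n^{1/8}\rfloor$. For each $l$, draw an independent uniform type $\tau_l$ and an independent uniform offset $\omega_l\in[0,2r)$. Consider the bands with slope $\alpha_l$, type $\tau_l$ and $\omega\in\omega_l+2r\mathbb Z$. Let $\mathcal H_r$ consist of the blocks in these bands whose $\xi$-coordinates differ pairwise by more than $n^{-1/2}$.

Bands of equal slope are disjoint. Two bands of different slopes meet in a set of horizontal extent at most $4rn^{-3/4}<n^{-1/2}$ and of area at most $4r^2n^{-7/4}$. So blocks from different bands share at most one node.

Let $\chi_l$ indicate that $x$ lies in a block of $\mathcal H_r$ of slope $\alpha_l$. Given the position of $x$, its coordinates (4.1) fall in $Q_1\cup\dots\cup Q_r$, for some allowed $\omega$, with probability $\frac12\cdot\frac{r/8}{2r}=\frac1{32}$. These events are independent for different $l$. Given that $x$ lies in a cell of a band, that band yields a block with probability
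$$\frac{(N-1)\cdots(N-R+1)}{(q-1)!\,(q!)^{r-1}}\,(16n)^{-(R-1)}\Big(1-\frac{2r}n\Big)^{n-R}.$$
Requiring the band to lie in the square costs a factor $1-O(n^{-1/8})$. The separation condition costs a factor $1-O(R^2n^{-1/2})$. Therefore
$$\mathbb E\chi_l=\big(1+O(n^{-1/8})\big)\pi_r,\qquad \pi_r=\frac{q}{32\,(q!)^r}\Big(\frac N{16n}\Big)^{R-1}e^{-2r}.$$

If $\chi_l=\chi_{l'}=1$ with $l\ne l'$, then $2(R-1)$ distinct further nodes fill the cells of the two bands. The remaining nodes avoid the union of the bands, which has area at least $4r/n-4r^2n^{-7/4}$. The same count gives
$$\mathbb E\chi_l\chi_{l'}\le\big(1+O(n^{-1/8})\big)\pi_r^2 .$$
Put $D_r=L\pi_r$. Then $n^{1/8}e^{-\kappa R}\le D_r\le n^{1/8}$ for a suitable $\kappa$, and
$$\mathbb E(\deg x-D_r)^2=O(D_r+n^{-1/8}D_r^2)=O(D_r).\qquad∎$$

We select disjoint blocks by random greedy packing in the manner of Rödl [10] and Spencer [13], discarding nodes to equalize removal rates as in [1]. We give a full proof, because our block size grows with $n$ and decreases during the process.

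**Lemma 4.2.** *There is a random family of disjoint blocks, of various orders, for which the expected number of blocks and the expected number of uncovered nodes of $Y$ are both $O(n/\ln n)$.*

*Proof.* Put $\epsilon=1/\ln n$, $J=\lceil\ln\ln n\rceil$ and $c=1/(64q(\kappa+1))$. For $1\le j\le J$ let $r_j=4\lfloor c\ln n/j\rfloor$. During the time interval $[j-1,j)$ we use the family $\mathcal H_r$ with $r=r_j$, and we write $R=qr$ and $D=D_r$. By the choice of $c$,
$$\Delta(t):=De^{-(R-1)t}\ \ge\ n^{1/8}e^{-(\kappa+j)R}\ \ge\ n^{1/16}.$$

*The process.* Condition on the nodes and on all the families. At time $0$ every node of $Y$ is alive, and a set is alive if all its nodes are. A block of the current family is *eligible* at time $t$ if it is alive and each of its nodes lies in at most $(1+3\epsilon)\Delta(t)$ alive blocks of that family.

Each eligible block is selected at rate $1/((1+3\epsilon)\Delta(t))$, and its nodes then die. This kills any given node at rate at most $1$. Each alive node is also discarded on its own, at the rate that makes its total death rate exactly $1$.

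Two nodes lie in at most one block of the current family. So an alive set $S$ loses a member at a rate between $|S|-|S|^2n^{-1/16}$ and $|S|$. With $\gamma=n^{-1/20}$, it follows that
$$e^{-t|S|}\le\mathbb P(S\text{ is alive at time }t)\le(1+\gamma)e^{-t|S|}\qquad(|S|\le3\ln n,\ t\le J).\tag{4.2}$$

*Most alive blocks are eligible.* Call a block of the current family *typical* if each of its nodes has $\deg x\le(1+\epsilon)D$. Fix a typical block $B$ and a node $x\in B$, and condition on $B$ being alive at time $t$. Let $Z$ count the other alive blocks of this family through $x$, and put
$$\bar Z=(\deg x-1)e^{-(R-1)t}\le(1+\epsilon)\Delta(t).$$
These blocks meet $B$ and one another only in $x$. By (4.2),
$$\mathbb EZ=(1+O(\gamma))\bar Z,\qquad\mathbb E[Z(Z-1)]\le(1+\gamma)\bar Z^2 .$$
Hence $\mathbb E(Z-\bar Z)^2=O(\gamma\Delta(t)^2)$. By Chebyshev's inequality, the event $Z+1>(1+3\epsilon)\Delta(t)$ has conditional probability $O(\gamma/\epsilon^2)$. A union bound over the $R$ nodes of $B$, together with (4.2), shows that $B$ is eligible at time $t$ with probability at least $(1-\epsilon)e^{-Rt}$.

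Now average over the nodes and the families. Lemma 4.1 gives $\mathbb E\deg x\ge D-\sqrt{CD}$ and
$$\mathbb E\big[\deg x\cdot\mathbf 1\{\deg x>(1+\epsilon)D\}\big]\le\frac{2\,\mathbb E(\deg x-D)^2}{\epsilon^2D}\le\frac{2C}{\epsilon^2}.$$
Since $D\ge n^{1/16}$, the expected number of typical blocks is at least
$$\frac NR\big(D-\sqrt{CD}\big)-\frac{2CN}{\epsilon^2}\ \ge\ (1-\epsilon)\frac{ND}R .$$

*Counting.* The expected rate at which nodes die in selected blocks is thus at least
$$\frac{(1-\epsilon)^2NDe^{-Rt}}{(1+3\epsilon)\Delta(t)}\ \ge\ (1-5\epsilon)Ne^{-t}.$$
The expected total death rate is $Ne^{-t}$. So on average at most $5\epsilon N$ nodes are discarded, and $Ne^{-J}\le\epsilon N$ are still alive at time $J$. The expected number of selected blocks is at most $\sum_{j\le J}Ne^{-(j-1)}/r_j=O(n/\ln n)$. ∎

Combining this packing with Lemma 3.2 gives our main result for random samples.

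**Theorem 4.3.** *Let $d\ge2$, $n\ge2$ and $\rho\in[0,1]$. Let the nodes be independent and uniform on $[-1,1]^d$, and let $I$ be a fixed set of $n_1=\lfloor\rho n\rfloor$ indices. For $0<\delta<1$, with probability at least $1-\delta$,*
$$0\ \le\ H(X,I)-\Big(n_1+\frac{n-n_1}{d+1}\Big)\ \le\ \frac{Cn}{\ln n}+\sqrt{8n\ln(1/\delta)}.$$
*The constant $C$ depends only on $d$ and $\rho$. For $\rho=1$ it is absolute.*

*Proof.* The left inequality is (2.1). Since $W\le4n$ by Lemma 2.5, we may assume that $n$ is large. Apply Lemma 4.2 with $q=1$ to the nodes with gradients, and with $q=d+1$ to the other nodes, skipping a class if it is empty. Let $X'$ be the set of covered nodes. We build a certificate for $X'$ whose groups are the node sets of the cells. Almost surely these sets are affinely independent, and no node lies on the boundary of a band or a strip.

For each selected block of order $r$, take $G_r(u,v)$ with $u,v$ as in (4.1). On the square we have $-\frac32\le v\le\frac72$. Hence all neurons are inactive at the nodes below the band, and all are active at the nodes above it. Cancel the common piece above the band by a switch with $h=u-(2r-4)$.

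The resulting $r+3$ neurons have piece zero at every node outside the block. Near the nodes of the block they add up to $-g(v)$. Subtracting the switch column from the other columns and using Lemma 3.2, we find the indicator of each cell's node set in the column space.

Add these networks over all blocks. The strip containing a covered node determines both the type $\tau$ of its band and the linear part of $g$ at that node. So the piece of the sum at a covered node depends only on its strip. Eight switches, with $h=\xi-i/8$ for $0\le i\le7$, cancel all these pieces. We now have a certificate for $X'$.

The total number of cells is at most $n_1+(n-n_1)/(d+1)$. By Lemma 2.5,
$$W(X,I)\le n_1+\frac{n-n_1}{d+1}+3\,\#\{\text{blocks}\}+16+4\,|X\setminus X'|.$$
By Lemma 4.2, the last three terms have expectation $O(n/\ln n)$. For $\rho=1$ we used only $q=\rho_0=1$, so the constant is absolute.

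Finally, Lemma 2.5 shows that replacing one node changes $W$ by at most $4$. McDiarmid's inequality [9] gives $\mathbb P(W>\mathbb EW+s)\le e^{-s^2/(8n)}$, and Lemma 2.4 finishes the argument. ∎

For example, the 20% gradient-enhanced problem in dimension $8$ has minimal width $(13/45+o(1))n$. The case $\rho=0$ says that a two-layer ReLU network stores asymptotically one arbitrary real label per effective parameter. The hypothesis $d\ge2$ is needed. For $d=1$, Theorem 3.1 gives $H(X)=2n-2$, and alternating values alone already require $n-2$ breakpoints.

### 4.2 Other network models

The analysis in [7] asks for an activation with a Lipschitz derivative. Our upper bounds extend to the usual smooth versions of ReLU, such as softplus, GELU and SiLU.

**Corollary 4.4.** *Let $\varphi\in C^1(\mathbb R)$ satisfy $\varphi'(t)\to0$ as $t\to-\infty$ and $\varphi'(t)\to1$ as $t\to+\infty$. Then networks with activation $\varphi$ and width $W(X,I)$ fit all data exactly. In particular, the upper bounds of Theorems 3.1, 3.3, 3.4 and 4.3 hold for $\varphi$.*

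*Proof.* Take a certificate. For a data vector $z$, let $\mu_j(z)$ be as in Lemma 2.4, so that it is linear in $z$. Choose $\epsilon>0$ such that, for $\|z\|\le\epsilon$, the functions $\lambda_j+\mu_j(z)/a_j$ keep their signs at the nodes and stay bounded away from zero there. Let $\Phi_T(z)$ be the data vector of the network
$$\sum_j\frac{a_j}T\,\varphi\big(T(\lambda_j+\mu_j(z)/a_j)\big).$$
As $T\to\infty$, $\varphi(Tt)/T\to\sigma(t)$ in $C^1$ on compact subsets of $\mathbb R\setminus\{0\}$. So for large $T$ we have $\|\Phi_T(z)-z\|\le\epsilon/2$ on this ball. If $\|z^*\|\le\epsilon/2$, Brouwer's theorem gives a fixed point of $z\mapsto z^*+z-\Phi_T(z)$, and there $\Phi_T(z)=z^*$. Scaling the outer weights yields all other data. ∎

For the ReLU model without biases, suppose that $d\ge2$, that any $d$ or fewer nodes are linearly independent, and that $y_i=x_i^Ty_i'$ for all $i$. Then $n+6\lceil n/(d-1)\rceil$ neurons suffice. To see this, repeat the proof of Theorem 3.4 with $|B|\le d-1$ and with linear $h,u_0,v_0$. Replace the constant $1$ in all preactivations by a linear form equal to $1$ on $B$. In Lemma 2.4, take $\ell_{\{x_i\}}(x)=x^Ty_i'$.

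## 5 Conclusion

Gradient-enhanced interpolation takes two ReLU neurons per sample on a line. It takes asymptotically one per sample for uniform random nodes in every dimension $d\ge2$, and for all nodes in general position as $n,d\to\infty$. The saving comes from the identity $g(u)+g(v)=g(u+v)$, which holds on many cells whose activation patterns are linearly independent.

These are results about solvability. We have not bounded the path norm of the interpolants, and we make no claim about their generalization or about finding them by gradient descent. Two second-order questions remain open: the best constant in the term $n/d$, which lies between $1/2$ and $6$ for large $d$, and whether $n/\ln n$ is the true order of the excess width for random nodes.
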